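\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,enumitem,natbib,geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\MLE}{\mathsf{MLE}}
\newcommand{\bs}{\beta^{\star}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{A Short Proof that Maximum Likelihood is Optimal\\
for Well-Specified Covariate Shift}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model fitted on one covariate distribution is often used on another. For
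well-specified parametric models, Ge, Tang, Fan, Ma and Jin proved that the
maximum likelihood estimator (MLE) computed from $n$ source samples has target
excess risk $\tilde O(\Tr(\cI_T\cI_S^{-1})/n)$, where $\cI_S$ and $\cI_T$ are
the source and target Fisher information, and that this rate is minimax optimal.
We give a short, self-contained proof under the same assumptions. For the upper
bound, we exhibit one ellipsoid on which the target risk is small and which a
Fisher scoring step maps into its own interior. First-order optimality then
places the MLE in this ellipsoid. The argument needs no preliminary consistency
bound, no convexity of the loss and no fixed point theorem, and it lowers the
required sample size. For the lower bound, one projection and one integration by
parts suffice.
\end{abstract}

\section{Introduction}

Under covariate shift, the law of the input $X$ changes between training and
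testing, while the law of the response $Y$ given $X$ does not. When the model for
$Y\mid X$ is correct, \citet{shimodaira} found that reweighting the likelihood
brings no asymptotic gain. \citet{ge} turned this into a finite-sample statement
about all estimators: the plain MLE attains the rate $\Tr(\cI_T\cI_S^{-1})/n$ up
to a logarithm, and no estimator has a better rate. They require neither a bounded
density ratio nor, for the upper bound, a convex loss.

The rate is easy to guess. A Fisher scoring step taken from the true parameter
has covariance $\cI_S^{-1}/n$, and the target risk is locally a quadratic form in
$\cI_T$. The proof is much longer than the guess. It brackets the empirical loss
between two cubic expansions, locates the MLE in a random ellipsoid inside a
Euclidean ball, transfers the estimate to the target geometry by a second
concentration bound, and reconciles eleven conditions on the sample size. We
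therefore ask:
\begin{center}
\textit{Can the scoring step itself be made into the proof?}
\end{center}
It can, provided that the error is measured in the right norm from the start.

\paragraph{Our contributions.} We reprove both halves of the optimality theorem,
including the explicit versions given in the appendix of \citet{ge}.
\begin{enumerate}[leftmargin=*]
\item We prove the upper bound (Theorem~\ref{thm:upper}) from two observations.
First, the single quadratic form
\[
M=\frac{\cI_T}{\Tr(\cI_T\cI_S^{-1})}+\frac{I_d}{\Tr(\cI_S^{-1})}
\]
controls the target risk and all Taylor remainders at their correct scales.
Second, if a scoring step maps a compact convex set into its interior, then the
minimizer of the loss over that set is an unconstrained local minimizer.

\item We prove the lower bound (Theorem~\ref{thm:lower}) with constant $1/8$ in
place of $1/50$. Its core is the van Trees argument, as in \citet{ge}, which we
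carry out in full. The simplification is that one projection replaces their
truncation argument with two nested balls.

\item The shorter proof needs fewer samples. For linear regression with a large
mean shift, the threshold given by the general theorem falls from order $d^3$ to
order $d^2$.
\end{enumerate}

\paragraph{Gradients versus loss values.} Comparing values of the loss determines
its minimizer only up to the square root of the approximation error. This is the
origin of the remainders of order $n^{-3/4}$ in the original proof. We approximate
the gradient instead. Every remainder is then of order $1/n$, and all of them fit
in the single inequality \eqref{eq:selfmap}.

\subsection{Related work}

\paragraph{Parametric covariate shift.} The setting, the assumptions and the two
theorems are due to \citet{ge}; we use none of their lemmas. The same trace appears
in the finite-sample analysis of active learning by \citet{chaudhuri}, who assume
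a convex loss and a compact parameter set. \citet{ge25} extend the upper bound,
under further assumptions, to a regularized MLE when the source risk has several
minimizers.

\paragraph{Locating an M-estimator.} Finding a root of the likelihood equation near
the truth is a method that goes back to \citet{cramer}. For convex objectives, a
common finite-sample scheme first localizes the minimizer and then expands it; see
\citet{spokoiny}. Closest to our argument are proofs that treat a Newton step with
frozen Hessian as a self-map. \citet{kuchibhotla}, following \citet{yuan}, applies
Banach's theorem to this map and notes that any norm may be used.
\citet{ravikumar} apply Brouwer's theorem, as do \citet{kwon} and \citet{li} in
recent analyses of the MLE. We take the self-map idea from this literature. A
fixed point theorem, however, returns only a stationary point, and a further
argument or assumption must identify it with the estimator.
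Lemma~\ref{lem:trap} replaces both steps by the textbook optimality condition for
minimization over a convex set. We claim no novelty for that condition. What we
add is its use here, together with the choice of $M$.

\paragraph{Bayesian Cram\'er--Rao bounds.} The integration by parts in our lower
bound is that of \citet{vantrees}, in the matrix-weighted form of \citet{gill}.
The squared cosine prior is the standard choice for it. See \citet{gassiat} for a
treatment under weak regularity.

\section{Background and Setting}

This section fixes the model and records the standard facts that the proofs use.

\paragraph{Notations.} We write $\|\cdot\|_2$ for the Euclidean norm and for the
operator norms it induces on matrices and tensors. The closed Euclidean ball of
radius $B$ about $\beta_0$ is $\bbB_{\beta_0}(B)$. For $\gamma\ge0$, we read
$\log^{\gamma}t$ as $(\max\{\log t,0\})^{\gamma}$, with $\log^0t=1$. The symbols
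$\lesssim$ and $\asymp$ hide absolute constants.

\subsection{Covariate shift and excess risk}

Let $\{f(y\mid x;\beta):\beta\in\R^d\}$ be a family of conditional densities whose
loss $\ell(x,y,\beta):=-\log f(y\mid x;\beta)$ is three times differentiable in
$\beta$. Covariates follow $\bbP_S$ in the source domain and $\bbP_T$ in the target
domain. For $D\in\{S,T\}$, let $\E_{D,\beta}$ denote expectation over
$x\sim\bbP_D$ and $y\sim f(\cdot\mid x;\beta)$. When the true parameter is $\beta$,
the excess risk of $b\in\R^d$ is
\[
R_\beta(b):=\E_{T,\beta}\big[\ell(x,y,b)-\ell(x,y,\beta)\big].
\]
It is an average of Kullback--Leibler divergences, hence nonnegative.

\subsection{Maximum likelihood and Fisher information}

We observe $n$ independent source pairs $(x_i,y_i)$ generated with parameter $\bs$.
The estimator $\beta_{\MLE}$ minimizes
$\ell_n(\beta):=\frac1n\sum_{i=1}^n\ell(x_i,y_i,\beta)$. The Fisher information of
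domain $D$ is $\cI_D(\beta):=\E_{D,\beta}[\nabla^2\ell(x,y,\beta)]$. As in the
proofs of \citet{ge}, the model is taken to obey the usual score identities
\begin{equation}\label{eq:score}
\E_{D,\beta}[\nabla\ell(x,y,\beta)]=0,\qquad
\E_{S,\beta}[\nabla\ell(x,y,\beta)\nabla\ell(x,y,\beta)^\top]=\cI_S(\beta).
\end{equation}
Both theorems assume $\|\nabla^3\ell\|_2\le B_3$. Taking expectations in Taylor's
formula for $\ell$ then gives
\begin{equation}\label{eq:taylor}
\Big|R_\beta(\beta+u)-\tfrac12u^\top\cI_T(\beta)u\Big|\le\tfrac16B_3\|u\|_2^3
\qquad\text{for all }u\in\R^d.
\end{equation}
In particular $\cI_T(\beta)\succeq0$.

\section{Optimality of MLE in Well-Specified Models}\label{sec:main}

We state the upper bound in Section~\ref{sec:upper} and the lower bound in
Section~\ref{sec:lower}. After each statement we check that it implies its
counterpart in \citet{ge}. Appendix~\ref{app} contains the complete proofs.

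\subsection{Upper bound for MLE}\label{sec:upper}

Here $\cI_S:=\cI_S(\bs)$ and $\cI_T:=\cI_T(\bs)$. As the original statement
presupposes, $\cI_S$ is invertible and $\cI_T\ne0$. The matrix $\cI_T$ may be
singular.

\begin{assumption}\label{as:upper}
The model has the following three properties.
\begin{enumerate}[label=A.\arabic*,leftmargin=*]
\item\label{as:conc} There are numbers $B_1,B_2,N(\delta)$ and absolute constants
$c_0\ge1$, $\gamma\ge0$ for which the following holds. Given
$A\in\R^{d\times d}$, $\delta\in(0,1)$ and $n>N(\delta)$, put
$\eps:=\sqrt{\log(d/\delta)/n}$ and $V:=n\,\E\|A\nabla\ell_n(\bs)\|_2^2$. Then,
with probability at least $1-\delta$,
\begin{align*}
\|A\nabla\ell_n(\bs)\|_2&\le c_0\sqrt V\,\eps
 +B_1\|A\|_2\log^\gamma\!\Big(\frac{B_1\|A\|_2}{\sqrt V}\Big)\eps^2,\\
\|\nabla^2\ell_n(\bs)-\cI_S\|_2&\le B_2\,\eps.
\end{align*}
\item\label{as:third} The bound $\|\nabla^3\ell(x,y,\beta)\|_2\le B_3$ holds for
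every $y$, every $\beta$, and every $x$ in the support of $\bbP_S$ or $\bbP_T$.
\item\label{as:unique} The function $\ell_n$ has exactly one local minimizer, and
this point minimizes it globally.
\end{enumerate}
\end{assumption}

This is the assumption of \citet{ge}; the gradient needs no centering, by
\eqref{eq:score}. To make the comparison direct, we express the sample size in
their parameters. Let
\begin{gather*}
\tau:=\Tr(\cI_T\cI_S^{-1}),\qquad s:=\Tr(\cI_S^{-1}),\qquad
\omega:=\|\cI_T^{1/2}\cI_S^{-1}\cI_T^{1/2}\|_2,\qquad\mu:=\|\cI_S^{-1}\|_2,\\
\kappa:=\tau/\omega,\qquad\tilde\kappa:=s/\mu,\qquad
\rho:=1+\tilde\kappa/\kappa,\qquad\alpha_j:=B_j\,\mu^{j/2}\quad(j=1,2,3).
\end{gather*}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:upper} hold, and set
\[
N:=\rho\cdot\max\Big\{\tilde\kappa^{-1}\alpha_1^2
\log^{2\gamma}\!\big(\rho\tilde\kappa^{-1}\alpha_1^2\big),\ \alpha_2^2,\
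\tilde\kappa(1+\rho\,\omega^{-2})\alpha_3^2\Big\}.
\]
If $\delta\in(0,1)$, $n>N(\delta)$ and $n\ge81c_0^4N\log(d/\delta)$, then with
probability at least $1-\delta$,
\[
R_{\bs}(\beta_{\MLE})\le9c_0^2\,\frac{\Tr(\cI_T\cI_S^{-1})\log(d/\delta)}{n}.
\]
\end{theorem}

Theorem~3.1 of \citet{ge}, in its explicit form (their Theorem~A.1), gives this
bound up to absolute constants, with probability $1-2\delta$ and with $N$ replaced
by
\[
N^\star=\rho^2\cdot\max\Big\{\tilde\kappa^{-1}\alpha_1^2
\log^{2\gamma}\!\big(\rho\tilde\kappa^{-1}\alpha_1^2\big),\ \alpha_2^2,\
\tilde\kappa(1+\omega^{-2})\alpha_3^2\Big\}.
\]
Since $\rho\ge1$, we have $N\le N^\star$, so their theorem follows. Every term
except the one containing $\omega^{-2}$ gains a factor $\rho$, which can be of
order $d$.

\subsection{Minimax lower bound}\label{sec:lower}

Now the true parameter ranges over a ball $\bbB_{\beta_0}(B)$ with $B>0$. In this
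subsection and in its proof, $\cI_S:=\cI_S(\beta_0)$ and $\cI_T:=\cI_T(\beta_0)$.
The hypotheses are again those of \citet{ge}.

\begin{assumption}\label{as:lower}
The model has the following four properties.
\begin{enumerate}[label=B.\arabic*,leftmargin=*]
\item The third derivative is bounded as in \ref{as:third}.
\item\label{as:lip} On $\bbB_{\beta_0}(B)$, the maps $\cI_S(\cdot)$ and
$\cI_T(\cdot)$ are Lipschitz for $\|\cdot\|_2$, with constants $L_S$ and $L_T$.
\item\label{as:convex} For each $\beta\in\bbB_{\beta_0}(B)$, the function
$R_\beta$ is convex on $\R^d$.
\item For each $\beta\in\bbB_{\beta_0}(B)$, we have $\cI_S(\beta)\succ0$ and
$\cI_T(\beta)\succ0$.
\end{enumerate}
\end{assumption}

Reading a fraction with zero denominator as $+\infty$, define
\[
r:=\min\bigg\{B,\ \frac{\lambda_{\min}(\cI_S)}{8L_S},\
\frac{\lambda_{\min}(\cI_T)}{8L_T},\
\frac{\lambda_{\min}(\cI_T)^{3/2}}{8B_3\lambda_{\max}(\cI_T)^{1/2}}\bigg\},
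\qquad
n_0:=\frac{\pi^2d}{r^2}\cdot\frac{\Tr(\cI_T\cI_S^{-2})}{\Tr(\cI_T\cI_S^{-1})}.
\]

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:lower} hold. For every $n\ge1$,
\[
\inf_{\hat\beta}\ \sup_{\beta\in\bbB_{\beta_0}(B)}\
\frac{\E_\beta\big[R_\beta(\hat\beta)\big]}
{\Tr\big(\cI_T(\beta)\cI_S(\beta)^{-1}\big)}\ \ge\ \frac1{4(n+n_0)},
\]
where $\E_\beta$ averages over $n$ source samples generated with parameter $\beta$.
\end{theorem}

For $n\ge n_0$ the bound is at least $1/(8n)$. As
$n_0\le\pi^2d\|\cI_S^{-1}\|_2/r^2$ is polynomially bounded in the problem
parameters, this gives Theorem~3.2 of \citet{ge}, whose bound is $1/(50n)$. Their
explicit version (Theorem~A.4) has the bound $1/(32n+16n_1)$, where $n_1$ is
defined like $n_0$ but with the radius
\[
R_1=\frac14\sqrt{\frac{\lambda_{\min}(\cI_T)}{\lambda_{\max}(\cI_T)}}\,
\min\bigg\{B,\ \frac{\lambda_{\min}(\cI_S)^2}{4L_S\lambda_{\max}(\cI_S)},\
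\frac{\lambda_{\min}(\cI_T)}{4B_3+2L_T}\bigg\}.
\]
Each of the four terms defining $r$ is at least $R_1$. Hence $n_0\le n_1$, and the
explicit version follows as well.

\section{Applications}

We illustrate the smaller threshold on two examples of \citet{ge}, using the model
constants computed there. Nothing in this section is needed for the proofs.

\subsection{Linear regression}

Take standard Gaussian noise, $\bbP_S=\mathcal N(0,I_d)$ and
$\bbP_T=\mathcal N(v,\sigma^2I_d)$. Then $\cI_S=I_d$,
$\cI_T=vv^\top+\sigma^2I_d$, $B_1,B_2\asymp\sqrt d$, $B_3=0$ and $\gamma=1$. Thus
\[
\rho=1+\frac{d(\|v\|_2^2+\sigma^2)}{\|v\|_2^2+\sigma^2d}\le1+d,\qquad
N\asymp\rho d,\qquad N^\star\asymp\rho^2d.
\]
When $\|v\|_2^2\ge\sigma^2d$, the two thresholds are of order $d^2$ and $d^3$.

\subsection{Logistic regression}

Let $\|\bs\|_2=1$, let $\bbP_S$ be uniform on the sphere of radius $\sqrt d$, and
let $\bbP_T$ be its translate by a vector of length $h$ orthogonal to $\bs$. For
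large $d$ we have $\mu\asymp1$, $s\asymp d$, $\tau\asymp d+h^2$ and
$\omega\asymp1+h^2$. Moreover $B_1\asymp\sqrt d$, $B_2\asymp d$,
$B_3=(\sqrt d+h)^3$ and $\gamma=0$. Since $\rho\lesssim\omega$, we obtain
$N\asymp\rho d(\sqrt d+h)^6$, whereas $N^\star\asymp\rho^2d(\sqrt d+h)^6$. At
$h=\sqrt d$ these are of order $d^5$ and $d^6$.

\section{Conclusion and Discussion}

The finite-sample guarantee for the MLE under covariate shift reduces to checking
that a scoring step maps one ellipsoid into its interior. The matching lower bound
reduces to a projection and an integration by parts.

Optimality has the same meaning here as in \citet{ge}: the upper bound holds with
high probability and carries a factor $\log(d/\delta)$, while the lower bound
concerns the expected risk. We do not claim that the threshold $N$ is sharp, and we
have not revisited their supplementary results on phase retrieval and mis-specified
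models.

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app}

\subsection{Proofs for Theorem~\ref{thm:upper}}

We need one deterministic lemma, which we prove after the theorem.

\begin{lemma}\label{lem:trap}
Let $F:\R^d\to\R$ be differentiable, let $P\succ0$, and let $K\subset\R^d$ be
nonempty, compact and convex. If $\Phi(\beta):=\beta-P\nabla F(\beta)$ maps $K$ into
the interior of $K$, then $K$ contains a local minimizer of $F$ on $\R^d$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $k:=3c_0\ge3$, so that the condition on $n$ reads $k^2\sqrt N\eps\le1$. Define
\[
M:=\frac{\cI_T}{\tau}+\frac{I_d}{s},\qquad A:=M^{1/2}\cI_S^{-1},\qquad
K:=\big\{\bs+u:\|M^{1/2}u\|_2\le k\eps\big\}.
\]
Every point $\bs+u$ of the ellipsoid $K$ satisfies
\begin{equation}\label{eq:inK}
u^\top\cI_Tu\le k^2\tau\eps^2,\qquad\|u\|_2\le k\sqrt s\,\eps.
\end{equation}
The norm $\theta:=\|A\|_2$ obeys
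$\theta^2\le\mu\|\cI_S^{-1/2}M\cI_S^{-1/2}\|_2\le\mu(\omega/\tau+\mu/s)
=\mu\rho/\tilde\kappa$. Substituting $s=\tilde\kappa\mu$ and $\tau=\kappa\omega$
gives
\[
\theta^2B_1^2\le\rho\tilde\kappa^{-1}\alpha_1^2,\quad
\theta^2sB_2^2\le\rho\alpha_2^2,\quad
\theta^2s^2B_3^2\le\rho\tilde\kappa\alpha_3^2,\quad
s^3B_3^2/\tau^2\le\rho^2\tilde\kappa\omega^{-2}\alpha_3^2,
\]
and therefore
\begin{equation}\label{eq:N}
\max\big\{\theta B_1\log^\gamma(\theta B_1),\ \theta\sqrt sB_2,\ \theta sB_3,\
s^{3/2}B_3/\tau\big\}\le\sqrt N.
\end{equation}

\emph{The risk is small on $K$.} By \eqref{eq:taylor}, \eqref{eq:inK} and
\eqref{eq:N}, every $\beta\in K$ has
\[
R_{\bs}(\beta)\le\tfrac12k^2\tau\eps^2+\tfrac16k^3s^{3/2}B_3\eps^3
\le k^2\tau\eps^2\big(\tfrac12+\tfrac16k\sqrt N\eps\big)\le k^2\tau\eps^2.
\]
This is the asserted bound, so it remains to show that $\beta_{\MLE}\in K$ with
probability at least $1-\delta$.

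\emph{The MLE lies in $K$.} Let $g:=\nabla\ell_n(\bs)$. For our matrix $A$,
\eqref{eq:score} gives $V=\Tr(A\cI_SA^\top)=\Tr(M\cI_S^{-1})=2$. By
Assumption~\ref{as:conc} and \eqref{eq:N}, with probability at least $1-\delta$,
\[
\|Ag\|_2\le\sqrt2c_0\eps+\sqrt N\eps^2,\qquad
\|\nabla^2\ell_n(\bs)-\cI_S\|_2\le B_2\eps.
\]
Work on this event, and let $\beta=\bs+u\in K$. By Taylor's formula and
Assumption~\ref{as:third},
\[
\nabla\ell_n(\beta)=g+\cI_Su+e,\qquad
\|e\|_2\le B_2\eps\|u\|_2+\tfrac12B_3\|u\|_2^2
\le\big(k\sqrt sB_2+\tfrac12k^2sB_3\big)\eps^2.
\]
The scoring step $\Phi(\beta):=\beta-\cI_S^{-1}\nabla\ell_n(\beta)$ therefore equals
$\bs-\cI_S^{-1}(g+e)$. Using \eqref{eq:N} and $1+k+k^2/2\le k^2$, we get
\begin{equation}\label{eq:selfmap}
\begin{split}
\|M^{1/2}(\Phi(\beta)-\bs)\|_2\le\|Ag\|_2+\theta\|e\|_2
&\le\sqrt2c_0\eps+\big(1+k+\tfrac12k^2\big)\sqrt N\eps^2\\
&\le(\sqrt2c_0+1)\eps<k\eps.
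\end{split}
\end{equation}
So $\Phi$ maps $K$ into its interior. By Lemma~\ref{lem:trap}, $K$ contains a local
minimizer of $\ell_n$, and by Assumption~\ref{as:unique} that point is
$\beta_{\MLE}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
Let $b$ minimize $F$ over $K$. The segment from $b$ to $\Phi(b)$ lies in $K$, so
\[
0\le\nabla F(b)^\top(\Phi(b)-b)=-\nabla F(b)^\top P\,\nabla F(b).
\]
Hence $\nabla F(b)=0$. Then $b=\Phi(b)$ is interior to $K$, so $b$ is a local
minimizer on $\R^d$.
\end{proof}

\subsection{Proofs for Theorem~\ref{thm:lower}}

Write $\tau:=\Tr(\cI_T\cI_S^{-1})$ and $\|u\|_T^2:=u^\top\cI_Tu$, with both
information matrices evaluated at $\beta_0$. Let $a:=r/\sqrt d$ and
$C:=\beta_0+[-a,a]^d\subset\bbB_{\beta_0}(r)$. By Assumption~\ref{as:lip} and the
choice of $r$, every $\beta\in C$ satisfies
\begin{equation}\label{eq:compare}
\tfrac78\cI_D\preceq\cI_D(\beta)\preceq\tfrac98\cI_D\quad(D=S,T),
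\qquad\text{and so}\qquad
\Tr\big(\cI_T(\beta)\cI_S(\beta)^{-1}\big)\le\tfrac97\tau.
\end{equation}
The next lemma, also proved after the theorem, reduces the excess risk to a
quadratic loss.

\begin{lemma}\label{lem:proj}
Let $\Pi$ be the projection onto $C$ in the norm $\|\cdot\|_T$. Under
Assumption~\ref{as:lower}, we have $R_\beta(b)\ge\frac38\|\Pi b-\beta\|_T^2$ for all
$\beta\in C$ and $b\in\R^d$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $\beta$ from the density\footnote{The prior displayed by \citet{ge} has an
unsquared cosine, whose Fisher information is infinite. The value they use is that
of the squared cosine, so their statement is unaffected.}
\[
p(\beta):=\prod_{j=1}^d\frac1a\cos^2\frac{\pi(\beta_j-\beta_{0,j})}{2a},
\qquad\beta\in C,
\]
and then draw the source sample with parameter $\beta$. Let $\E$ be the joint
expectation, and put
\[
q(\beta):=p(\beta)\prod_{i=1}^nf(y_i\mid x_i;\beta),\qquad
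\xi:=\nabla\log q(\beta)=\nabla\log p(\beta)-\sum_{i=1}^n\nabla\ell(x_i,y_i,\beta).
\]
The coordinates of $\nabla\log p(\beta)$ are independent and centered, each with
variance $\frac{\pi^2}{a^3}\int_{-a}^a\sin^2\frac{\pi t}{2a}\,dt=\pi^2/a^2$. Given
$\beta$, the $n$ gradients are independent and centered, each with covariance
$\cI_S(\beta)$. So \eqref{eq:compare} gives
$\E[\xi\xi^\top]\preceq\frac98n\cI_S+\frac{\pi^2}{a^2}I_d$, and hence
\[
\E\|\cI_S^{-1}\xi\|_T^2\le\tfrac98n\tau+\tfrac{\pi^2}{a^2}\Tr(\cI_T\cI_S^{-2})
\le\tfrac98\tau(n+n_0).
\]

Fix an estimator $\hat\beta$ and let $\Delta:=\Pi\hat\beta-\beta$. For a fixed
sample, $q$ is continuously differentiable on $C$ and vanishes on its boundary.
Integration by parts gives
$\int_C\nabla q\,\Delta^\top d\beta=\big(\int_Cq\,d\beta\big)I_d$. Since $\Delta$ is
bounded and $\xi$ is square integrable, we may integrate this over the sample to
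obtain $\E[\xi\Delta^\top]=I_d$. By the Cauchy--Schwarz inequality,
\[
\tau^2=\big(\E[\Delta^\top\cI_T\cI_S^{-1}\xi]\big)^2
\le\E\|\Delta\|_T^2\cdot\tfrac98\tau(n+n_0).
\]
A supremum is at least an average, so \eqref{eq:compare} and Lemma~\ref{lem:proj}
yield
\[
\sup_{\beta\in C}\frac{\E_\beta[R_\beta(\hat\beta)]}
{\Tr\big(\cI_T(\beta)\cI_S(\beta)^{-1}\big)}
\ge\frac7{9\tau}\cdot\frac38\,\E\|\Delta\|_T^2
\ge\frac7{27(n+n_0)}\ge\frac1{4(n+n_0)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Projection onto a closed convex set is nonexpansive, so
$\|\Pi b-\beta\|_T\le\|b-\beta\|_T$. Choose $t\in[0,1]$ such that $u:=t(b-\beta)$
has $\|u\|_T=\|\Pi b-\beta\|_T$. The cube $C$ has Euclidean diameter $2r$, so
$\|u\|_2\le2r\sqrt{\lambda_{\max}(\cI_T)/\lambda_{\min}(\cI_T)}$. By the choice of
$r$, this gives $B_3\|u\|_2\le\lambda_{\min}(\cI_T)/4$, and so
$B_3\|u\|_2^3\le\|u\|_T^2/4$. The function $R_\beta$ is nonnegative, vanishes at
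$\beta$, and is convex by Assumption~\ref{as:convex}. Together with
\eqref{eq:taylor} and \eqref{eq:compare}, this shows
\[
R_\beta(b)\ge tR_\beta(b)\ge R_\beta(\beta+u)
\ge\Big(\frac7{16}-\frac1{24}\Big)\|u\|_T^2\ge\frac38\|\Pi b-\beta\|_T^2.\qedhere
\]
\end{proof}

\end{document}
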